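# On the Theil-like inequality measures that are independent of the mean income

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Theil-like inequality measure (*TLIM*) is built from four free functions, two of which correct it for the mean income. We ask when this correction is perfect, so that the empirical measure is exactly independent of the empirical mean. Both the measure and the income law are unknown. We find all solutions for smooth measures, with no assumption on the law beyond nondegeneracy. Independence at just two sample sizes leaves three possibilities, up to an affine change of the income scale: a normal law with Kolm's measure or the variance, a gamma law with a generalized entropy measure, or an inverse Gaussian law with the harmonic gap. So the statistic, which is prescribed in the classical characterizations of these laws, is itself determined by independence. One sample size is not always enough.

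## 1. INTRODUCTION

When the mean income of a sample and its inequality move together, part of the movement may be a sampling effect, since both figures come from the same households. One would like an index whose sampling fluctuations carry no information on those of the mean. We determine when such an index exists within a large class.

Let $X_1,X_2,\dots$ be independent incomes with a common law $G$, and let $\mu_n$ be the mean of the first $n$. Mergane and Lo [17] introduced the Theil-like family

$$I_n=\tau\Big(\frac1{h_1(\mu_n)}\,\frac1n\sum_{j=1}^n h(X_j)-h_2(\mu_n)\Big).\tag{1.1}$$

For suitable $\tau$, it contains:

- (a) the generalized entropy and Atkinson measures, with $h=h_1=x^\alpha$ and $h_2=0$;
- (b) Theil's measure, with $h=x\log x$, $h_1=x$ and $h_2=\log x$;
- (c) the mean logarithmic deviation and Champernowne's measure, with $h=h_2=\mp\log x$ and $h_1=1$;
- (d) Kolm's measure, with $h=h_1=e^{-\alpha x}$ and $h_2=0$.

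In [17], the mutual influence of two indices is read from their limiting Gaussian field, where independence means only that one covariance vanishes. Our question is the exact one: *for which $(\tau,h,h_1,h_2)$ and which $G$ are $I_n$ and $\mu_n$ independent?*

Two lines of earlier work are closest. In the first, the statistic is given and the law is sought. Independence from the mean characterizes the normal law when the statistic is the variance (Geary [7], Lukacs [15]). It characterizes the gamma law for the coefficient of variation (Hwang and Hu [10], after Lukacs [16]), and the inverse Gaussian law for $n^{-1}\sum X_j^{-1}-\mu_n^{-1}$ (Tweedie [19], Khatri [11]). Hu and Lin [8] and Lin and Stoyanov [14] use Anosov's theorem [1] to treat large classes of statistics. These are assumed to be translation or scale invariant, and $G$ is assumed to have a positive continuous density.

The second line is the theory of reproductive exponential families (Bar-Lev and Reiser [3], Barndorff-Nielsen and Blæsild [4]). There $h$ is unknown, but $(x,h(x))$ is the canonical statistic of the model, all sample sizes are used, and $h_1\equiv1$. Only the same three laws occur (Blæsild and Jensen [5]; see also [2], [6]).

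Here we assume no invariance, exponential family, density or moment. We leave $h_1$ free, which is needed to cover (a), (b) and (d), and we use only two sample sizes. We borrow the examination of nearly equal samples from the first line of work. From [5] and [6] we borrow the use of asymptotic coefficients as differential equations.

Section 2 gives the hypotheses and an asymptotic representation. Section 3 states and discusses the results, and Section 4 proves them. The computation behind the representation is in Section 5.

## 2. Regular measures and a representation near equality

### 2.1. Hypotheses

Incomes take values in an open interval $D$, and $G$ is any law on $D$ other than a point mass. We call the TLIM *regular* under the following conditions.

**(H1)** The functions $h$ and $h_1$ are $C^\infty$ on $D$, $h_1>0$, and $h''$ does not vanish.

**(H2)** The function $\tau$ is strictly monotone, and $h/h_1-h_2$ is constant.

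The last condition says that all egalitarian samples receive the same value. The measures (a)–(d) are regular.

Changing signs if necessary, we take $h''>0$. Write $b=h_1$. For $x\in D^n$ with mean $\bar x$, put

$$H(x)=\sum_{j=1}^n h(x_j)-nh(\bar x),\qquad T(x)=\frac{H(x)}{b(\bar x)}.$$

By (H2), $I_n$ is a strictly monotone function of $T_n=T(X_1,\dots,X_n)$, so we may work with $T_n$.

### 2.2. Representation of the local Laplace transform

Let $\int_{[m]}$ denote integration over $\{\bar x=m\}$ with respect to $dx_1\cdots dx_{n-1}$. Any other choice of $n-1$ coordinates gives the same measure. For a smooth positive function $f$, set

$$w=(h'')^{-1/3},\qquad f=w^{-3/2}e^{\psi},\qquad K=w^2w'',\qquad Y=w^3\psi''.\tag{2.1}$$

Put also $\varepsilon=1/n$ and $\sigma=1+\varepsilon+\varepsilon^2$.

**Proposition 1.** *Let $n\ge2$, let $\zeta$ be a smooth cutoff with small support, equal to $1$ near $(m,\dots,m)$, and let*

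$$Z(m,\lambda)=\int_{[m]}\zeta\, e^{-\lambda H}\prod_j f(x_j).$$

*As $\lambda\to\infty$,*

$$\log Z(m,\lambda)=C(m)-\frac{n-1}2\log\lambda+(n-1)\Big(\frac{a_1(m)}\lambda+\frac{a_2(m)}{\lambda^2}\Big)+O(\lambda^{-3}),$$

*where*

$$a_1=\tfrac12Y-\tfrac38(1+\varepsilon)K,\qquad 16a_2=\mathcal L_\varepsilon+Q_n(K,Y).\tag{2.2}$$

*Here $Q_n$ is a quadratic form with constant coefficients, and*

$$\mathcal L_\varepsilon=w^3\big[(\sigma-3)K+2(1-\varepsilon)Y\big]''+4w^2w'\big[\sigma K-(1+\varepsilon)Y\big]'+2\sigma ww'^2K.\tag{2.3}$$

## 3. Results and commentaries

### 3.1. Notations

The sign $\propto$ means equality up to a nonzero constant factor. We call the couple $(I,G)$ *classical* if, after an invertible affine change of the income variable, it appears in Table 1. The conditions on $h$ and $h_1$ are required on the interior of the support of $G$, and $\alpha$ is any real number.

| Law $G$ | $h''\propto$ | $h_1\propto$ | Measure, up to a monotone transformation |
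|---|---|---|---|
| Normal | $e^{\alpha x}$ | $e^{\alpha x}$ | Kolm type; the variance if $\alpha=0$ |
| Gamma on $(0,\infty)$ | $x^{\alpha-2}$ | $x^\alpha$ | Generalized entropy; Theil if $\alpha=1$; mean logarithmic deviation if $\alpha=0$ |
| Inverse Gaussian | $x^{-3}$ | $1$ | Harmonic gap $n^{-1}\sum X_j^{-1}-\mu_n^{-1}$ |

*Table 1. The classical couples.*

An inverse Gaussian law has a density proportional to $x^{-3/2}e^{-\theta x-\kappa/x}$ on $(0,\infty)$, with $\kappa>0$ and $\theta\ge0$. We thus include Lévy's law, for which $\theta=0$.

### 3.2. Main Theorems

**Theorem 1.** *For a regular TLIM and a nondegenerate law $G$, the following are equivalent.*

1. *$I_n$ and $\mu_n$ are independent for two different values of $n\ge2$.*
2. *$I_n$ and $\mu_n$ are independent for every $n\ge2$.*
3. *The couple $(I,G)$ is classical.*

The second theorem concerns the variation $\Delta I_n=I_n(2)-I_n(1)$ between two periods.

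**Theorem 2.** *Let a regular TLIM be computed on two independent samples of size $n$, drawn from nondegenerate laws $G_1$ and $G_2$. Then $\Delta I_n$ is independent of $(\mu_n(1),\mu_n(2))$ for two different values of $n\ge2$ if and only if $(I,G_1)$ and $(I,G_2)$ are both classical.*

### 3.3. Commentaries and applications

The implication (3)$\Rightarrow$(2) is well known. The new assertion is (1)$\Rightarrow$(3).

The generalized entropy and Kolm measures are usually derived from an axiom of scale or translation invariance (Kolm [12], Shorrocks [18], and recently Hu and Wang [9]). Theorem 1 obtains them from a sampling property, and shows that exactly one more measure shares it.

The theorem is also an impossibility result. Suppose that $G$ is lognormal or Pareto, has an atom, or has bounded support. Then no regular choice of the four functions gives independence at more than one sample size.

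In (1), "two" cannot be replaced by "one". Take $G$ normal, $h=h_1=\cosh$, $h_2=0$ and $\tau(s)=s$. Then $I_2=\cosh((X_1-X_2)/2)$ is independent of $\mu_2$, although the couple is not classical. We do not decide whether a single size $n\ge3$ suffices.

## 4. Proofs of the theorems

The letters $c,C$ denote constants that may change from line to line. In the three lemmas, $T_n$ and $\mu_n$ are assumed independent for one fixed $n\ge2$.

**Lemma 1.** *The law $G$ is carried by an open interval $S$, on which it has a positive $C^\infty$ density $f$.*

*Proof.* **Existence of a density.** We have

$$H(x)=\sum_j\big[h(x_j)-h(\bar x)-h'(\bar x)(x_j-\bar x)\big].$$

Each term is nonnegative and increases as $x_j$ moves away from $\bar x$. Hence, for $\bar x$ in a compact subset of $D$, the quantities $\sqrt{T(x)}$ and $\max_j|x_j-\bar x|$ are comparable as soon as either is small.

Let $\nu$ be the law of $\mu_n$, let $F(\delta)=\mathbb P(T_n\le\delta^2)>0$, and let $U(z,\delta)=(z-\delta,z+\delta)$. For small $\delta$, and locally uniformly in $z\in D$, independence gives

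$$F(c\delta)\,\nu(U(z,\delta/2))\le G(U(z,\delta))^n\le F(C\delta)\,\nu(U(z,\delta)).\tag{4.1}$$

By the first inequality, the support of $G$ in $D$ contains that of $\nu$. It is therefore stable under averages of $n$ points. Being closed in $D$, it is an interval. Let $S$ be its interior.

Fix a nondegenerate compact interval $E\subset S$, and put $p_\delta=\inf_{z\in E}G(U(z,\delta))$. Then $0<p_\delta\le C\delta$. The function

$$z\mapsto\mathbb P(nz-X_2-\dots-X_n\in\operatorname{int}E)$$

is lower semicontinuous and positive on $E$, so it is bounded below there. Conditioning on $X_2,\dots,X_n$ and using $n\delta/2\ge\delta$, we get $\nu(U(z,\delta/2))\ge cp_\delta$ for $z\in E$. Taking the infimum in (4.1) yields

$$F(c\delta)\le Cp_\delta^{\,n-1}\le C\delta^{n-1}.$$

We insert this bound in the second inequality of (4.1) and integrate in $z$. This shows that the functions $G(U(\cdot,\delta))/2\delta$ are bounded in $L^n_{\rm loc}(D)$. So $G$ has a density $f\in L^n_{\rm loc}(D)$.

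**Continuity and positivity.** Let $ng$ be the density of $\nu$. For bounded $\varphi$ and almost every $m$, independence gives

$$\int_{[m]}\varphi(T)\prod_j f(x_j)=g(m)\,\mathbb E\varphi(T_n).\tag{4.2}$$

Restrict $m$ to a compact interval, and let $\varphi$ be continuous and supported close enough to $0$. The left side is then continuous in $m$, by Hölder's inequality and the continuity of translations in $L^n$. We may therefore take $g$ continuous, and (4.2) holds at every such $m$ for these $\varphi$.

Fix a smooth $\rho\ge0$, equal to $1$ near $0$ and to $0$ on $[1,\infty)$. Take $\varphi=\rho(\cdot/R^2)$ and let $R\to0$. At an $L^n$-Lebesgue point of $f$, the left side of (4.2), divided by $R^{n-1}$, tends to $cf^n(b/h'')^{(n-1)/2}$. Using one such point with $f>0$, we see that $R^{1-n}\mathbb E\rho(T_n/R^2)$ has a finite positive limit. Consequently,

$$g=c\,f^n\,(b/h'')^{(n-1)/2}\quad\text{a.e.},\qquad c>0.\tag{4.3}$$

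So $f$ has a continuous version, and $\{f>0\}$ is open and dense in $S$. For $m\in S$, the slice $\{\bar x=m\}$ thus contains points arbitrarily near $(m,\dots,m)$ at which $\prod f(x_j)>0$. Then (4.2) gives $g(m)>0$, whence $f(m)>0$.

**Smoothness.** Near a point $m_0\in S$, write

$$g(m)=\int_{[m]}k_R\prod_j f(x_j),\qquad k_R=\frac{\rho(T/R^2)}{\mathbb E\rho(T_n/R^2)}.$$

The kernel $k_R$ vanishes unless $\max_j|x_j-\bar x|\le CR$, and $|k_R|+R|\nabla k_R|\le CR^{1-n}$.

Let $V$ be a small interval around $m_0$. Put $f=f(m_0)+e$ and $\omega=\sup_V|e|$, and expand the product. If the $j$th factor of a term is constant, we integrate in the other $n-1$ coordinates. Then $m$ occurs only in the kernel, and the term has Lipschitz constant at most $C/R$. When $m$ increases by $\delta\le R$, the remaining term $\int_{[m]}k_R\prod e(x_j)$ changes by at most

$$C\delta/R+C\omega^{n-1}\sup_{|x-m|\le CR}|f(x+n\delta)-f(x)|.$$

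Put $\Delta(x)=|f(x+\delta)-f(x)|$. By (4.3), there is a constant $C_1$ such that, for $V$ small enough,

$$\Delta(m)\le C\delta/R+\tfrac14\sup_{|x-m|\le C_1R}\Delta(x)$$

whenever $U(m,2C_1R)\subset V$. After enlarging $C$, this also holds for small $\delta>R$, since $f$ is locally bounded. Let $d(m)$ be the distance from $m$ to the complement of $V$, and choose $R=d(m)/2C_1$. We obtain

$$\sup_V d\Delta\le C\delta+\tfrac12\sup_V d\Delta.$$

Thus $f$ is locally Lipschitz.

Finally, suppose that $f\in W^{k,\infty}_{\rm loc}$ with $k\ge1$. In the sense of distributions,

$$g^{(k+1)}(m)=n^{k+1}\int_{[m]}\partial_1\partial_n^k\Big(k_R\prod_j f(x_j)\Big),$$

and the right side is locally bounded. By (4.3), $f\in W^{k+1,\infty}_{\rm loc}$. Induction ends the proof. $\square$

From now on, (2.1) refers to this density.

**Lemma 2.** *The functions $a_1b$ and $a_2b^2$ are constant on $S$.*

*Proof.* In (4.2), take $\varphi(s)=\rho(s/R^2)e^{-ts}$. This gives $Z(m,t/b(m))=g(m)L(t)$, where $L$ is locally independent of $m$. Compare the coefficients of $t^{-1}$ and $t^{-2}$ in Proposition 1. $\square$

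**Lemma 3.** *Let $S=(A,B)$, and suppose that $A$ and $h(A+)$ are finite. Then $B=\infty$, and for some $c>0$,*

$$b(m)=c\big[(n-1)h(A+)+h(nm-(n-1)A)-nh(m)\big].\tag{4.4}$$

*In particular $b(A+)=0$. The reflected statement holds at a right endpoint.*

*Proof.* Let $M(m)$ be the supremum of $H$ on $\{x\in S^n:\bar x=m\}$, and let $t^*>0$ be the essential supremum of $T_n$. Since $f>0$ on $S$, independence gives $M=t^*b$ almost everywhere.

By convexity, $M$ is computed at the vertices of the slice. For $m<m_0=((n-1)A+B)/n$, it equals the bracket in (4.4). Hence $t^*<\infty$, and it remains to show that $B=\infty$.

Suppose that $B<\infty$. Just to the right of $m_0$,

$$M(m)=(n-2)h(A+)+h(B-)+h(nm-(n-2)A-B)-nh(m).$$

Therefore $h(B-)$ is finite, and $M=t^*b$ near $m_0$ by continuity. But the left derivative of $M$ at $m_0$ is $n(h'(B-)-h'(m_0))>0$, and the right derivative is $n(h'(A+)-h'(m_0))<0$. This contradicts the differentiability of $b$. $\square$

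### Proof of Theorem 1

Assume (3). In the normal case, $T_n$ is a function of the differences $X_j-\mu_n$. In the gamma case, it is a function of the ratios $X_j/\mu_n$. These vectors are independent of $\mu_n$ under the respective laws. In the inverse Gaussian case we may take $h=1/(2x)$. By (5.1) below, the conditional Laplace transform of $H$ given $\mu_n$ is $(1+\lambda/2\kappa)^{-(n-1)/2}$, which does not involve $\mu_n$. This proves (2), and (2) implies (1).

Assume now (1), for the sizes $n_1\ne n_2$, and write $\varepsilon_i=1/n_i$. By Lemma 2 and (2.2), two independent linear combinations of $Kb$ and $Yb$ are constant. So both functions are constant, and hence so is $Q_{n_i}(K,Y)b^2$. Using Lemma 2 again, we find that

$$Kb,\quad Yb,\quad \mathcal L_{\varepsilon_1}b^2,\quad \mathcal L_{\varepsilon_2}b^2\quad\text{are constant on }S.\tag{4.5}$$

In particular, each of $K$ and $Y$ vanishes everywhere or nowhere. We distinguish four cases, and make affine changes of variable freely.

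**Case 1: $w$ is constant.** Here $h$ is quadratic and $(\log f)''=c/b$. If $S$ has a finite endpoint, Lemma 3 gives $S=(0,\infty)$ and $b\propto x^2$. Then $G$ is gamma, and $\alpha=2$ in Table 1.

Suppose that $S=\mathbb R$. Then $Y\ne0$, since $f$ is integrable. By (2.3) and (4.5), $u=|Y|$ is a positive solution of $u''=cu^2$ on $\mathbb R$. If $c>0$, then $u$ tends to infinity in one direction, and $u'^2=\frac23cu^3+C$ makes it blow up at a finite point. Hence $c\le0$. Then $u$ is concave and positive on $\mathbb R$, so it is constant. Thus $b$ is constant and $G$ is normal.

**Case 2: $w$ is affine and not constant.** We may suppose that $w\propto x$, $S\subset(0,\infty)$ and $h\propto1/x$, since affine terms of $h$ do not affect $H$.

If $Y=0$, then $f\propto x^{-3/2}e^{-\theta x}$. Integrability forces the left endpoint $A$ of $S$ to be positive. Then (4.4) reads

$$b(m)\propto\frac{(m-A)^2}{m\,(nm-(n-1)A)},$$

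which cannot hold for two values of $n$.

So $Y\ne0$. By (4.5), the function $2(1-\varepsilon_i)x^3Y''-4(1+\varepsilon_i)x^2Y'$ is a constant multiple of $Y^2$ for $i=1,2$. Therefore

$$x^2Y'=c_1Y^2,\qquad x^3Y''=c_2Y^2.$$

Differentiating the first equation gives $c_2=-2c_1+2c_1^2Y/x$. Thus either $Y$ is constant or $Y\propto x$. In both cases $b\propto1/Y$ has no zero in $(0,\infty)$, so $S=(0,\infty)$ by Lemma 3.

If $Y$ is constant, then $\psi''\propto x^{-3}$, and we have the inverse Gaussian couple. If $Y\propto x$, then $\psi''\propto x^{-2}$, and we have the gamma couple with $\alpha=-1$.

In the remaining cases $K$ never vanishes. Then $b\propto1/K$ and $Y=yK$ for a constant $y$, so that

$$\psi''=y\,w''/w.\tag{4.6}$$

The function $w'$ is strictly monotone and has at most one zero. Away from this zero, put $\xi=ww''/w'^2$.

**Case 3: $K\ne0$ and $\xi$ is constant.** On each component of $\{w'\ne0\}$ we have $|w'|\propto w^\xi$. So $w'$ has no zero in $S$, and $w$ is an exponential or, after an affine change, a power of $x>0$.

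In the first situation, $b\propto h''\propto e^{\alpha x}$, and $(\log f)''$ is constant by (4.6). Lemma 3 gives $S=\mathbb R$, so $G$ is normal. In the second, $h''\propto x^{\alpha-2}$, $b\propto x^\alpha$ and $(\log f)''=c/x^2$. Lemma 3 gives $S=(0,\infty)$, so $G$ is gamma.

**Case 4: $K\ne0$ and $\xi$ is not constant.** The system (4.5) does have local solutions of this kind. We determine their form, and then show that none comes from a probability law satisfying (1).

*Reduction to a first-order equation.* Put

$$W=\frac{wK'}{w'K},\qquad N=\frac{w^2K''}{w'^2K},\qquad \mathcal D=\frac w{w'}\frac d{dx}.$$

Since $\xi=K/(ww'^2)$, differentiation gives

$$\mathcal D\xi=\xi(W-1-2\xi),\qquad N=\mathcal DW+W(W+\xi-1).\tag{4.7}$$

By (4.5), $\mathcal L_{\varepsilon_i}=d_iK^2$ for constants $d_i$. Dividing by $ww'^2K$, we obtain

$$p_iN+q_iW+2\sigma_i=d_i\xi\qquad(i=1,2),\tag{4.8}$$

where

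$$p_i=\sigma_i-3+2(1-\varepsilon_i)y=(1-\varepsilon_i)(2y-2-\varepsilon_i),\qquad q_i=4\sigma_i-4(1+\varepsilon_i)y.$$

The numbers $p_1,p_2$ are not both zero. Moreover, the two vectors $(p_i,q_i,\sigma_i)$ are not proportional. Indeed, $(1+\varepsilon)/\sigma$ is strictly decreasing for $\varepsilon>0$, so equality of the ratios $q_i/\sigma_i$ forces $y=0$. The ratios $p_i/\sigma_i=1-3/\sigma_i$ are then different.

Eliminating $N$ thus gives a relation $qW+s=d\xi$ with $(q,s)\ne(0,0)$. As $\xi$ is not constant, $q\ne0$. So

$$W=\beta+\gamma\xi\tag{4.9}$$

for constants $\beta,\gamma$. By (4.7), $N$ is now a polynomial in $\xi$ of degree at most two. Its coefficient of $\xi^2$ is $\gamma(2\gamma-1)$, and its constant term is $\beta(\beta-1)$.

The function $\xi$ takes infinitely many values: either it is continuous on $S$, or it is unbounded near the zero of $w'$. We may therefore identify coefficients in (4.8). We get $\gamma\in\{0,\frac12\}$ and $p_i\beta(\beta-1)+q_i\beta+2\sigma_i=0$, that is,

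$$\sigma_i(\beta+1)(\beta+2)-3\beta(\beta-1)+2y\beta\big[\beta-3-\varepsilon_i(\beta+1)\big]=0.\tag{4.10}$$

If $\beta=-1$, this gives $y=3/4$. Otherwise, put $e_1=\varepsilon_1+\varepsilon_2$ and $e_2=\varepsilon_1\varepsilon_2$. Subtracting the two equations (4.10) gives

$$2y\beta=(\beta+2)(1+e_1).$$

Substituting this back, with $t=1-\beta$, we find

$$(1-e_1+e_2)t^2+(3+e_1-5e_2)t+6(e_1+e_2)=0.$$

All three coefficients are positive, because $e_1\le5/6$ and $e_2\le1/6$. Hence $t<0$. We have proved that

$$y>0,\qquad\text{and}\qquad \beta=-1\ \text{ or }\ \beta>1.\tag{4.11}$$

Integrating (4.9) gives $K\propto w^\beta|w'|^\gamma$ on each component of $\{w'\ne0\}$. This holds on all of $S$: by continuity if $\gamma=0$, and because $K\ne0$ prevents $w'$ from vanishing if $\gamma=\frac12$. A second integration gives

$$|w'|^{2-\gamma}=c_1w^{\beta-1}+c_2.\tag{4.12}$$

Here $c_1\ne0$ because $K\ne0$, and $c_2\ne0$ because $\xi$ is not constant. Put $\eta=(\beta-1)/(2-\gamma)$. Being convex or concave, $w$ has a limit in $[0,\infty]$ at each end of $S$.

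*At an infinite end of $S$, we have $w\to\infty$ and $\eta\le1$.* Suppose that $w$ has a finite limit $w_\infty$ there. The monotone function $w'$ then tends to $0$. Since $c_1c_2\ne0$, (4.12) shows that $w_\infty$ is a positive simple zero of its right side. Hence $|w'|\asymp|w-w_\infty|^{1/(2-\gamma)}$. The exponent is less than $1$, so the length $\int dw/|w'|$ is finite, which is absurd. Thus $w\to\infty$. If $\eta>1$, the same length is again finite.

*The interval $S$ is not $\mathbb R$.* Otherwise $w$ tends to infinity at both ends, so $w''>0$. By (4.6) and (4.11), $\psi'$ is strictly increasing. Recall that

$$(\log f)'=\psi'-\tfrac32\,w'/w.$$

If $\eta<1$, then $w'/w\to0$ at both ends. If $\eta=1$, then $w'/w$ is bounded, while $\psi''\propto w^{\beta-3}|w'|^\gamma\asymp1$ at both ends. In either situation, the limit of $(\log f)'$ at $-\infty$ is strictly smaller than its limit at $+\infty$. So $f$ tends to infinity at one end, and is not integrable.

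We may therefore suppose that $S$ has a finite left endpoint $A$.

*The case $\beta>1$ is impossible.* There are three possibilities.

- If $w(A+)=0$, then (4.12) gives $|w'|\asymp1$ and $w\asymp x-A$. Hence $\psi''=O((x-A)^{\beta-3})$, and $\psi$ is bounded near $A$ because $\beta-3>-2$. So $f\asymp(x-A)^{-3/2}$, which is not integrable.
- If $0<w(A+)<\infty$, then $h''$ and $K$ are bounded near $A$. So $h(A+)$ is finite while $b$ stays away from $0$, contrary to Lemma 3.
- If $w(A+)=\infty$, then $\int^\infty dw/|w'|$ is finite, so $\eta>1$. Also $h''\to0$, so $h(A+)$ is finite. By Lemma 3, $S$ has an infinite end, which requires $\eta\le1$.

*The case $\beta=-1$ is impossible.* If $w(A+)=0$, then (4.12) gives $w\asymp(x-A)^{(2-\gamma)/(4-\gamma)}$, with an exponent at most $1/2$. So, whatever the value of $w(A+)$, we have $h''=O((x-A)^{-3/2})$, and $h(A+)$ is finite. By Lemma 3, $S=(A,\infty)$ and (4.4) holds.

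As $x\to\infty$ we have $w\to\infty$, so $w'$ has a positive finite limit by (4.12). Therefore $b\propto1/K\asymp x$. On the other hand $h''\asymp x^{-3}$, so $h$ is an affine function plus $o(1)$. Then (4.4) shows that $b$ is bounded at infinity, a contradiction.

Case 4 does not occur, and Theorem 1 is proved. $\square$

### Proof of Theorem 2

Sufficiency follows from Theorem 1. For necessity, fix one of the two sizes. Let $\Phi_{i,m}$ be the conditional characteristic function of $I_n(i)$ given $\mu_n(i)=m$, and let $\Phi$ be the characteristic function of $\Delta I_n$. For almost every $(m_1,m_2)$,

$$\Phi_{2,m_2}(t)\,\Phi_{1,m_1}(-t)=\Phi(t),\qquad t\in\mathbb R.$$

Fix $m_1$ such that this holds for almost every $m_2$. Since $\Phi_{1,m_1}$ does not vanish near $0$, almost all the functions $\Phi_{2,m_2}$ agree on a fixed interval around $0$.

As $T_n\ge0$ and $\tau$ is monotone, the corresponding laws are carried by one half-line. Their characteristic functions thus extend holomorphically to a half-plane, continuously up to its boundary. By the reflection principle, they agree everywhere. So $I_n(2)$ is independent of $\mu_n(2)$. The same argument applies to the first period, and Theorem 1 concludes. $\square$

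## 5. Appendix and tables

We prove Proposition 1 by first finding the form of the coefficients, and then evaluating their constants near one solvable model.

**Form of the coefficients.** In $Z$, substitute $x_j=m+w(m)^{3/2}\lambda^{-1/2}u_j$, where $\sum u_j=0$. The first-order Taylor terms cancel. The quantity $A_k=w^{3k/2}h^{(k)}$, for $k\ge3$, appears with the factor $\lambda^{-(k-2)/2}$, and we give it weight $k-2$. The quantity $B_k=w^{3k/2}(\log f)^{(k)}$, for $k\ge2$, appears with $\lambda^{-k/2}$, and we give it weight $k$.

Laplace's method gives the stated expansion, odd orders vanishing by symmetry. Each $a_j$ is a polynomial in the $A_k$ and $B_k$, homogeneous of weight $2j$, whose coefficients depend only on $n$. The expansion does not depend on the cutoff, and may be differentiated with respect to smooth parameters.

Put $\partial=w^{3/2}\,d/dx$ and $r=w^{1/2}w'$. Then

$$\partial r=\tfrac12r^2+K,\qquad A_3=-3r,\qquad B_2=\tfrac32r^2-\tfrac32K+Y.$$

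The operator $\partial-\frac{3k}2r$ takes $A_k$ to $A_{k+1}$ and $B_k$ to $B_{k+1}$. So $a_j$ is homogeneous of weight $2j$ in $r$, of weight $1$, and in the $\partial^iK$ and $\partial^iY$, of weight $i+2$.

It follows that $a_1$ is a linear combination of $r^2$, $K$ and $Y$. Up to a quadratic form in $(K,Y)$, the coefficient $a_2$ is a linear combination of

$$r^4,\qquad ww'^2F,\qquad w^2w'F',\qquad w^3F''\qquad(F=K\text{ or }Y).$$

**The solvable model.** Take $h=1/(2x)$ and $f=x^{-3/2}$ on $(0,\infty)$. Then $w=x$ and $K=Y=0$. Lévy's densities $l_a(x)=a(2\pi)^{-1/2}x^{-3/2}e^{-a^2/2x}$ satisfy $l_a*l_{a'}=l_{a+a'}$ (see [13]). Taking $a=\sqrt\lambda$, we get

$$\int_{[m]}e^{-\lambda H}\prod_j x_j^{-3/2}=C(m)\,\lambda^{-(n-1)/2}.\tag{5.1}$$

Inserting a cutoff changes this by an exponentially small amount. Thus $a_1=a_2=0$ in this model, and the coefficients of $r^2$ and $r^4$ vanish.

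**First variations.** Replace $h$ by $h+t\phi$ and $\log f$ by $\log f+t\chi$, with $\phi,\chi$ smooth and supported near $1$. Let $\delta$ denote the derivative at $t=0$. Up to exponentially small terms,

$$\delta\log Z(1,\lambda)=n\,\mathbb E_\lambda\big[\chi(x_1)-\lambda(\phi(x_1)-\phi(1))\big],$$

where $\mathbb E_\lambda$ refers to the normalized integrand of (5.1) at $m=1$. Under this law, the density of $x_1$ is proportional to $l_{\sqrt\lambda}(x)\,l_{(n-1)\sqrt\lambda}(n-x)$, that is, to

$$P(x)^{-3/2}e^{-\lambda z^2/2},\qquad P(x)=x-\varepsilon x^2,\qquad z=\frac{x-1}{\sqrt{P(x)}}.$$

By Lagrange's inversion formula, the coefficient of $z^{2j}$ in $\phi P^{-3/2}\,dx/dz$ is $(P^{j-1}\phi)^{(2j)}(1)/(2j)!$. For $\phi=1$, this equals $1/(1-\varepsilon)$ when $j=0$, and $0$ when $j\ge1$. Gaussian integration therefore gives

$$\mathbb E_\lambda\phi(x_1)\sim(1-\varepsilon)\sum_{j\ge0}\frac{(P^{j-1}\phi)^{(2j)}(1)}{2^j\,j!\,\lambda^j}.$$

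Since $n(1-\varepsilon)=n-1$, we have, at $x=1$,

$$\delta a_1=\tfrac12\chi''-\tfrac18(P\phi)^{(4)},\qquad 16\,\delta a_2=2(P\chi)^{(4)}-\tfrac13(P^2\phi)^{(6)}.\tag{5.2}$$

We use the two perturbations given near $1$ by Table 2, where $\beta>3$ is arbitrary.

| $\phi$ | $\chi$ | $\delta K$ | $\delta Y$ |
|---|---|---|---|
| $0$ | $x^{\beta-1}$ | $0$ | $(\beta-1)(\beta-2)x^\beta$ |
| $x^{\beta-2}$ | $\frac12(\beta-2)(\beta-3)x^{\beta-1}$ | $-\frac13\beta(\beta-1)(\beta-2)(\beta-3)x^\beta$ | $0$ |

*Table 2. Perturbations of the solvable model.*

For the first row, (5.2) gives $\delta a_1=\frac12\delta Y$ and

$$\frac{16\,\delta a_2}{\delta Y}=2\beta\big[\beta-3-\varepsilon(\beta+1)\big]=2(1-\varepsilon)\beta(\beta-1)-4(1+\varepsilon)\beta.$$

For the second row, it gives $\delta a_1=-\frac38(1+\varepsilon)\delta K$ and

$$\begin{aligned}\frac{16\,\delta a_2}{\delta K}&=-3(\beta-2)\big[\beta-3-\varepsilon(\beta+1)\big]+(\beta-4)(\beta-5)\\&\qquad-2\varepsilon(\beta+1)(\beta-4)+\varepsilon^2(\beta+1)(\beta+2)\\&=(\sigma-3)\beta(\beta-1)+4\sigma\beta+2\sigma.\end{aligned}$$

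The quadratic form has zero first variation at $K=Y=0$. If $\delta F=cx^\beta$, the terms $w^3F''$, $w^2w'F'$ and $ww'^2F$ vary at $x=1$ by $c\beta(\beta-1)$, $c\beta$ and $c$ respectively. Since $\beta$ is arbitrary, the last two displays determine the coefficients of all these terms. They are those of (2.3). $\square$
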